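# A Short Proof of a Corrected Error Bound for the Nadaraya–Watson Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nadaraya–Watson sketch approximates kernel regression by dividing two median-of-means estimates read from hashed counters. Daghaghi, Coleman, Geordie and Shrivastava state an exponential error bound for it that depends on the data only through the label range. That statement is false as printed, so it cannot be proved at full strength. We give a counterexample and then prove the bound with the missing variance factor restored. The proof consists of one identity, Chebyshev's inequality and a union bound. Under the assumptions that the original argument uses implicitly, it gives the printed inequality with a better exponent. A lower bound shows that the corrected exponent is optimal up to an absolute constant.

## 1. Introduction

Exact kernel regression reads the whole dataset for every prediction. Daghaghi et al. (2023) avoid this cost with the Nadaraya–Watson sketch (NWS), which they use to predict losses while a neural network trains. The sketch has $R$ rows of counters. From these it forms median-of-means estimates $S_t$ and $S_b$ of the numerator and denominator of the kernel regression value $\hat f(x)$. For labels in $[-B,B]$, their main theorem asserts that

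$$
\Pr\left[\left|\frac{S_t}{S_b}-\hat f(x)\right|\le\epsilon\right]\ \ge\ 1-\exp\left(-\frac{R\epsilon^2}{32B^2(B+1+\epsilon)^2}\right), \tag{1}
$$

where the probability is conditioned on $S_b>0$.

No such bound can hold for all datasets. A large, distant cluster can carry half of the kernel weight and still be missed by every row. A valid bound must account for the relative variance $\kappa$ of a row.

Once $\kappa$ is included, the analysis becomes short. The output of the sketch always lies in $[-B,B]$, even when its two medians come from different groups of rows. The error is therefore a linear combination of the two estimation errors with bounded coefficients. There is no need to sandwich a quotient, change variables or exclude a zero denominator.

**Our Contributions:**

1. We prove from first principles that the failure probability is at most $\exp(-R\epsilon^2/(100\kappa B^2))$ (Theorem 3.1).
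2. We recover (1) when $\kappa=1$ and $B\ge1$, the setting implicit in the original argument. The required number of rows grows as $B^2$ rather than $B^4$ (Corollary 3.2).
3. We refute the unrestricted form of (1), using the hash family from the original experiments (Theorem 3.3).
4. We show that no rule for combining the queried counters improves our exponent by more than a constant factor (Theorem 3.4).

## 2. Background

This section fixes notation and identifies the variance parameter. The data and the query $x$ are fixed throughout, and all randomness comes from the hash functions.

### 2.1 Nonparametric Regression

Let $(x_1,y_1),\dots,(x_N,y_N)$ be data with $|y_i|\le B$, where $B>0$, and let $k$ be a nonnegative kernel. The estimator of Nadaraya (1964) and Watson (1964) is

$$
\hat f(x)=\frac{g_t}{g_b},\qquad g_t=\sum_i y_i\,k(x,x_i),\qquad g_b=\sum_i k(x,x_i).
$$

We assume $g_b>0$, so that $\hat f(x)$ is defined. As a weighted average of labels, it lies in $[-B,B]$.

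### 2.2 Locality-Sensitive Hashing

**LSH Kernels:** Let $\mathcal F$ be a distribution over hash functions with values in $\{1,\dots,W\}$. Its kernel is the collision probability $k(x,z)=\Pr_{h\sim\mathcal F}[h(x)=h(z)]$. Our upper bounds hold for every such $\mathcal F$.

**Signed Random Projections:** The $b$-bit SRP hash records the signs of $b$ independent Gaussian projections. Two vectors at angle $\theta$ collide with probability $(1-\theta/\pi)^b$ (Charikar, 2002). In dimension at least two, this takes every value in $[0,1]$.

### 2.3 RACE Sketch

A row of a RACE sketch is a histogram of the data over the buckets of one hash function $h$ (Coleman and Shrivastava, 2020). Write

$$
T=\sum_i y_i\,\mathbf 1\{h(x_i)=h(x)\},\qquad U=\sum_i \mathbf 1\{h(x_i)=h(x)\}
$$

for the label sum and the count in the query's bucket. Then $\mathbb ET=g_t$, $\mathbb EU=g_b$ and $|T|\le BU$.

**Definition 2.1.** A number $\kappa\ge1$ is a *variance factor* at $x$ if

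$$
\operatorname{Var}T\le\kappa B^2g_b^2\qquad\text{and}\qquad\operatorname{Var}U\le\kappa g_b^2 .
$$

Every instance has an explicit variance factor. Put $\tilde g=\sum_i\sqrt{k(x,x_i)}$. The triangle inequality in $L^2$ gives $\mathbb EU^2\le\tilde g^2$, and hence $\mathbb ET^2\le B^2\tilde g^2$. We may therefore always take

$$
\kappa=(\tilde g/g_b)^2\le N/g_b, \tag{2}
$$

where the inequality is Cauchy–Schwarz. The same factor appears in the row count for RACE density estimation (Coleman and Shrivastava, 2020, Corollary 1).

## 3. Algorithm

Algorithm 1 is the estimator in the theorem of Daghaghi et al. Their statement leaves the median-of-means grouping unspecified, so we make the group size $m$ explicit. We first bound the error and then test the bound on datasets where the counters can be described exactly.

> **Algorithm 1: Construct and query the NWS**
>
> **Input:** data, hash family $\mathcal F$, number of rows $R$, group size $m\le R$, query $x$.
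>
> 1. Draw $h_1,\dots,h_R$ independently from $\mathcal F$. For each bucket of each $h_r$, store the label sum and the count.
> 2. Read the label sum $T_r$ and the count $U_r$ in bucket $h_r(x)$ of each row $r$.
> 3. Let $K$ be the largest odd integer with $Km\le R$. Split the first $Km$ rows into $K$ groups of size $m$.
> 4. Let $S_t$ be the median of the group means of the $T_r$. Let $S_b$ be the median of the group means of the $U_r$.
> 5. Return $F=S_t/S_b$, or $F=0$ if $S_b=0$.

### 3.1 Theory

**Theorem 3.1.** *Let $\kappa$ be a variance factor at $x$, let $\epsilon>0$, and let $R\ge m=\lceil64\kappa B^2/\epsilon^2\rceil$. With or without conditioning on $S_b>0$,*

$$
\Pr\left[|F-\hat f(x)|\le\epsilon\right]\ \ge\ 1-\exp\left(-\frac{R\epsilon^2}{100\,\kappa B^2}\right).
$$

*Proof.* Means and medians preserve the inequalities $-BU_r\le T_r\le BU_r$, so $|S_t|\le BS_b$. Hence $|F|\le B$ and $S_t=FS_b$, even when $S_b=0$. In particular, we may assume $\epsilon<2B$. The identity

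$$
g_b\,\bigl(F-\hat f(x)\bigr)=(S_t-g_t)-F\,(S_b-g_b) \tag{3}
$$

shows that $|F-\hat f(x)|\le\epsilon$ whenever

$$
|S_t-g_t|\le\frac{\epsilon g_b}{2}\qquad\text{and}\qquad|S_b-g_b|\le\frac{\epsilon g_b}{2B}. \tag{4}
$$

By Chebyshev's inequality, a group mean of either kind misses its tolerance in (4) with probability at most $4\kappa B^2/(m\epsilon^2)\le1/16$. A median misses only if some $(K+1)/2$ of the independent groups all miss, and there are at most $2^{K-1}$ such sets of groups. Thus (4) fails with probability at most

$$
2\cdot2^{K-1}\cdot16^{-(K+1)/2}=2^{-(K+2)}\le2^{-R/m}.
$$

Since $\kappa B^2/\epsilon^2>1/4$, we have $m\le68\kappa B^2/\epsilon^2$, and $68<100\ln2$ gives the claim. Finally, (4) forces $S_b>0$, so conditioning on $S_b>0$ cannot lower its probability. ∎

The requirement $R\ge m$ says that there is at least one group. It excludes only cases in which the stated success probability is below $1-e^{-0.64}<1/2$. Section 3.2 shows that some such requirement is necessary.

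One need not know $\kappa$ to run the sketch. For any group size $m\le R$, the theorem applies with $\epsilon=8B\sqrt{\kappa/m}$.

**Corollary 3.2.** *With the notation of Theorem 3.1, the following hold.*

*(a) If $B\ge1$ and $R\ge m$, then (1) holds with $R/\kappa$ in place of $R$ in the exponent. For $\kappa=1$, it holds as printed.*

*(b) For $0<\delta\le1/2$, any number of rows $R\ge100\kappa B^2\epsilon^{-2}\ln(1/\delta)$ gives error at most $\epsilon$ with probability at least $1-\delta$.*

*(c) For $0<\alpha<1$, one may take $\kappa=W/\alpha$ at all but at most $\alpha N$ of the queries $x_1,\dots,x_N$, whatever the dataset.*

*Proof.* For (a), we have $32(B+1+\epsilon)^2>100$. For (b), the integer $R$ exceeds $64\kappa B^2/\epsilon^2$, so $R\ge m$ and the theorem applies.

For (c), let $U(x_i)\ge1$ be the count in the bucket of $x_i$, and let $g_b(x_i)$ be its mean. The sum $\sum_i1/U(x_i)$ is the number of occupied buckets. Jensen's inequality gives

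$$
\sum_i\frac1{g_b(x_i)}\le\mathbb E\sum_i\frac1{U(x_i)}\le W.
$$

So at most $\alpha N$ indices satisfy $N/g_b(x_i)>W/\alpha$. Apply (2) to the others. ∎

**Relation to the original argument:** The proof in Daghaghi et al. starts from the tail bounds $e^{-R\epsilon^2/(32g_t^2)}$ and $e^{-R\epsilon^2/(32g_b^2)}$ for $S_t$ and $S_b$. These are the standard median-of-means bounds for rows of variance at most $g_t^2$ and $g_b^2$. Since $|g_t|\le Bg_b$, such rows have variance factor $\kappa=1$. The proof also uses $\epsilon/B\le\epsilon$, that is, $B\ge1$. Corollary 3.2(a) covers this setting. However, the RACE theorem that they quote involves $\tilde g$ rather than $g_b$, and the substitution drops exactly the factor in (2).

Their proof also uses the inequality $|S_t-g_t|\le B|S_b-g_b|$, which can fail. Take one-bit SRP, $R=1$, and two points $\pm z$ orthogonal to $x$ with labels $\pm B$. Almost surely exactly one point collides with $x$, so $S_b=g_b=1$ while $|S_t-g_t|=B$. This is why (4) controls both estimates.

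### 3.2 Validation Study

One family of datasets shows both that $\kappa$ is needed and that it enters Theorem 3.1 in the right way. Use SRP with any fixed number of bits, in dimension at least two. Let $D_{n,p}$ consist of the point $(x,-B)$ and $n$ copies of $(z,B)$, where $k(x,z)=p$. Then

$$
U_r=1+nZ_r,\qquad T_r=B(nZ_r-1),\qquad \hat f(x)=B\,\frac{np-1}{np+1}, \tag{5}
$$

where the $Z_r=\mathbf 1\{h_r(z)=h_r(x)\}$ are independent Bernoulli variables with mean $p$.

#### 3.2.1 Actual and Claimed Error

**Theorem 3.3.** *Let $R\ge1$, $n\ge2$ and $0<\epsilon<B$. On $D_{n,1/n}$, for every grouping of the rows, $S_b>0$ always holds and*

$$
\Pr\left[|F-\hat f(x)|\le\epsilon\right]\le R/n.
$$

*Consequently (1) fails for all sufficiently large $n$.*

*Proof.* By (5), $\hat f(x)=0$ and $S_b\ge1$. With probability at least $1-R/n$, every $Z_r$ is zero. Every row then reads $(T_r,U_r)=(-B,1)$, so $F=-B$. The right side of (1) is positive and does not depend on $n$. ∎

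The theorem includes a single group, which is the plain average used in the original query procedure. For a concrete case, take 10-bit SRP and $R=200$, two values used by Daghaghi et al. Let $z$ be orthogonal to $x$, with $n=1024$, $B=1$ and $\epsilon=1/2$. Then (1) promises success probability at least $1-e^{-1/4}>0.22$, but the true probability is at most $200/1024<0.20$.

The same family shows why a minimum number of rows is required. The dataset $D_{2,1/2}$ has variance factor $1$ and $\hat f(x)=0$. A single row returns $-B$ or $B/3$, so its success probability is zero for $\epsilon<B/3$.

#### 3.2.2 Optimality of the Exponent

We use Le Cam's two-point method with the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2). It states that for probability measures $P,Q$ on a common space and any event $A$,

$$
P(A)+Q(A^c)\ge\tfrac12\,e^{-\mathrm{KL}(P\|Q)}.
$$

**Theorem 3.4.** *Let $R\ge1$, $\kappa\ge1$ and $0<\epsilon<B/4$. For every estimator $G$ that is a function of $(T_r,U_r)_{r\le R}$, some dataset $D_{n,p}$ with variance factor $\kappa$ satisfies*

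$$
\Pr\left[|G-\hat f(x)|>\epsilon\right]\ \ge\ \frac14\exp\left(-\frac{8R\epsilon^2}{\kappa B^2}\right).
$$

*Proof.* Let $n=\lfloor4\kappa\rfloor$, so that $n-1\ge2\kappa$. For every $p$, (5) gives $\operatorname{Var}T=B^2\operatorname{Var}U$ and

$$
\operatorname{Var}U\le n^2p\le\frac n4(1+np)^2\le\kappa g_b^2.
$$

Hence $\kappa$ is a variance factor for every $D_{n,p}$.

Put $a=4\epsilon/B<1$, $p_0=1/n$ and $p_1=(1-a)/n$. The corresponding values of $\hat f(x)$ are $0$ and $-Ba/(2-a)$, which are more than $2\epsilon$ apart. Let $P_0$ and $P_1$ be the two laws of the counters. Independence and $\ln u\le u-1$ give

$$
\mathrm{KL}(P_1\|P_0)\le R\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}=\frac{Ra^2}{n-1}\le\frac{8R\epsilon^2}{\kappa B^2}.
$$

Let $A=\{|G|\le\epsilon\}$. The estimator fails on $A$ under $P_1$ and on $A^c$ under $P_0$. By the Bretagnolle–Huber inequality, one of these two probabilities is at least the stated bound. ∎

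## 4. Related Works

**Kernel Estimators:** The sketch and the claim (1) are due to Daghaghi et al. (2023). We know of no other proof or correction of that claim. Charikar and Siminelakis (2017) analyze hashing-based density estimators through their relative variance. The RACE variance bound and its median-of-means analysis appear in Coleman and Shrivastava (2020).

Zheng and Phillips (2017) convert numerator and denominator errors into a regression error for coresets. They rescale the labels and bound the quotient from both sides. They also point out that kernel regression is unstable at low-density queries, which is the effect behind Theorem 3.3.

**Sampling:** Identity (3) is a standard device in particle filtering and self-normalized importance sampling (Crisan and Doucet, 2002). Agapiou et al. (2017, Theorem 2.1) give the corresponding mean-square bound, with a second-moment ratio in the role of $\kappa$. In that setting the estimate is bounded because it is a weighted average. The observation added here is that this bound survives two separately computed medians.

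Median-of-means and its analysis by a majority argument go back to Nemirovsky and Yudin (1983) and Alon et al. (1999). Dau (2022) combines it with self-normalized importance sampling; see the account in Deligiannidis et al. (2024, Section 6.3).

## 5. Conclusion

The printed guarantee for the NWS omits a variance factor and is false without it. With the factor restored, the guarantee follows from the boundedness of the output, one identity and Chebyshev's inequality applied to groups of rows. The resulting exponent, of order $R\epsilon^2/(\kappa B^2)$, is the best possible for estimators based on the queried counters.
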